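\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\title{A Short Stability Proof for Distributed Adaptive Neural
Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the boundedness and
weight-convergence theorem of Vu, Bach, Nguyen, and Doan for
distributed adaptive neural interval observers. As in their
analysis, the plant state, disturbance bounds, and basis functions
are bounded, the network has a block-diagonal Lyapunov matrix
satisfying a matching condition, and the weights are damped by
leakage or rich replay data. Along any solution, the observer is
then an exponentially stable linear filter with a bounded input.
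Uniform ultimate boundedness follows without error dynamics,
residual estimates, or Young's inequality. When the residuals and
the leakage vanish, the true state and the ideal weights solve the
same filter equation, which gives exponential convergence without
persistent excitation.
\end{abstract}

\section{Introduction}

An interval observer tracks an uncertain state with a lower and an
upper estimate, usually kept in order by cooperative dynamics
\cite{Gouze,Efimov}. Vu, Bach, Nguyen, and Doan \cite{Vu} recently
placed such an observer at each node of a sensor network and let it
learn the unknown nonlinearity online. Their main result
\cite[Theorem~1]{Vu} states that all estimation and weight errors
are uniformly ultimately bounded, and that rich replay data make
the weights converge in the residual-free case. Their proof, the
only one known to us, derives upper and lower error systems, bounds
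the neural and disturbance residuals in a separate lemma, and
estimates a Lyapunov derivative with six applications of Young's
inequality. The aim here is to reach the same conclusions without
these steps.

The tools required are classical. Linear systems with time-varying
skew-symmetric coupling have long been used in adaptive control
\cite{Morgan}. Parameter estimates can be damped by leakage
\cite{Ioannou}, which has a bounded-input interpretation
\cite{Landau}, or by recorded data \cite{Chowdhary,Parikh}.
Separately, contraction theory compares two trajectories by making
both solve one auxiliary, or virtual, system \cite{Lohmiller,Wang}.
The work closest in method is that of Burghi and Sepulchre
\cite{Burghi}, who apply this device to a different adaptive
observer under persistent excitation. We borrow the device, and we
keep the quadratic form and the cancellation of cross terms around
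which the adaptive laws of \cite{Vu} were designed.

The simplification comes from applying these tools to the estimates
themselves. \emph{First}, once the basis vectors are read as
functions of time, the observer is linear, and one energy identity
shows that its unforced part decays. \emph{Second}, the plant state
is bounded by hypothesis and the ideal weights are constant, so the
errors are bounded as soon as the estimates are. This step uses
neither the plant equation nor any approximation property of the
neural models. \emph{Third}, convergence in the residual-free case
follows by substituting the true state and ideal weights into the
same linear equation. The complete argument is
Lemma~\ref{lem:decay} and the proof of Theorem~\ref{thm:main}. It
invokes no result of \cite{Vu}.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}

The nodes are \(i=1,\dots,N\), and \(a_{ij}\ge0\) is the weight of
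the link from \(j\) to \(i\), with \(a_{ii}=0\). The entrywise
positive and negative parts of a matrix are \(M^+\) and \(M^-\), so
\(M=M^+-M^-\). The symbols \(\le\) and \(<\) act entrywise, whereas
\(M\succ0\) means symmetric positive definite. A sign
\(s\in\{+,-\}\) labels upper and lower quantities, respectively,
and stands for \(\pm1\) when used as a factor. Signals are
measurable and solutions are locally absolutely continuous.

\subsection{Plant and Neural Models}

The plant is
\begin{equation}
\dot x=Ax+Bf(x,u)+Ed,\qquad y_i=C_ix,
\label{eq:plant}
\end{equation}
with \(x\in\mathbb R^n\) and an unknown map \(f\) with values in
\(\mathbb R^r\). Node \(i\) maintains the two neural models
\[
f_{is}:=W_{is}^\top\phi_{is}+s\delta_{is}.
\]
The weights \(W_{is}\) are adapted, the margins \(\delta_{is}\) are
constant, and the basis vectors \(\phi_{is}\) may depend
nonlinearly on \(u\) and on the state estimates. The ideal weights
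are constant matrices \(W_{is}^*\).

\begin{assumption}\label{as:bounded}
The state \(x(t)\) stays in a compact set \(\Omega_x\). The
disturbance satisfies \(d_-\le d\le d_+\), where the known signals
\(d_\pm\) are bounded on \([0,\infty)\). The basis functions
\(\phi_{is}\) are bounded.
\end{assumption}

\section{The Observer and Its Adaptive Laws}

\subsection{Observer Equations}

For nonsingular matrices \(T_i\), put \(z_i:=T_ix\),
\(A_i:=T_iAT_i^{-1}\), \(B_i:=T_iB\), \(E_i:=T_iE\),
\(C_{zi}:=C_iT_i^{-1}\), and \(R_{ij}:=T_iT_j^{-1}\). With
\(q_{is}:=E_i^+d_s-E_i^-d_{-s}\) and gains \(K_i\), \(\kappa\), the
observer of \cite{Vu} reads
\begin{equation}
\begin{aligned}
\dot{\hat z}_{is}={}&A_i\hat z_{is}+B_i^+f_{is}-B_i^-f_{i,-s}+q_{is}\\
&+K_i(y_i-C_{zi}\hat z_{is})
+\kappa\sum_j a_{ij}(R_{ij}\hat z_{js}-\hat z_{is}).
\end{aligned}
\label{eq:observer}
\end{equation}
The physical estimates are
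\(\hat x_{is}:=(T_i^{-1})^+\hat z_{is}-(T_i^{-1})^-\hat z_{i,-s}\).
The network matrix \(\mathcal M_D\) has diagonal blocks
\(A_i-K_iC_{zi}-\kappa\sum_ja_{ij}I\) and off-diagonal blocks
\(\kappa a_{ij}R_{ij}\).

\begin{assumption}\label{as:matching}
There are matrices \(P_i\succ0\) and \(H_{i\pm}\) such that, with
\(\mathcal P:=\operatorname{blkdiag}\{P_1,\dots,P_N\}\),
\[
\mathcal Q:=-\mathcal M_D^\top\mathcal P-\mathcal P\mathcal M_D\succ0,
\qquad P_iB_i^\pm=C_{zi}^\top H_{i\pm}.
\]
\end{assumption}

\subsection{Weight Adaptation}

Each model has a fixed stack of recorded pairs
\((\Theta_{is\ell},Y_{is\ell})\), \(\ell=1,\dots,L_i\). The stack
enters through the constant matrices
\[
\mathcal G_{is}:=\frac1{L_i}\sum_\ell\Theta_{is\ell}\Theta_{is\ell}^\top,
\qquad
\mathcal Y_{is}:=\frac1{L_i}\sum_\ell\Theta_{is\ell}Y_{is\ell}^\top.
\]
For \(\Gamma_{is}\succ0\), leakage gains \(\sigma_{is}\ge0\), and
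replay gains \(k_{is}\ge0\), the adaptive law is
\begin{equation}
\begin{aligned}
\Gamma_{is}^{-1}\dot W_{is}
&=-\phi_{is}\xi_{is}^\top-\sigma_{is}W_{is}
-k_{is}(\mathcal G_{is}W_{is}-\mathcal Y_{is}),\\
\xi_{is}&:=H_{i+}^\top(C_{zi}\hat z_{is}-y_i)
-H_{i-}^\top(C_{zi}\hat z_{i,-s}-y_i).
\end{aligned}
\label{eq:law}
\end{equation}

\begin{assumption}\label{as:damping}
\(D_{is}:=\sigma_{is}I+k_{is}\mathcal G_{is}\succ0\) for all \(i,s\).
\end{assumption}

The residuals are needed only for the convergence statement. With
\(f_{is}^*:=W_{is}^{*\top}\phi_{is}+s\delta_{is}\), they are
\begin{equation}
\begin{aligned}
\Delta_{is}&:=s\bigl(B_i^+f_{is}^*-B_i^-f_{i,-s}^*+q_{is}-B_if-E_id\bigr),\\
\mathcal E_{is}&:=\mathcal Y_{is}-\mathcal G_{is}W_{is}^*.
\end{aligned}
\label{eq:residuals}
\end{equation}
In \cite{Vu} these are written \(\bar\Delta_i,\underline\Delta_i\)
and \(\bar{\mathcal E}_i,\underline{\mathcal E}_i\).

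\begin{remark}[Relation to the original hypotheses]
The setting of \cite[Theorem~1]{Vu} satisfies
Assumptions~\ref{as:bounded}--\ref{as:damping}.
Assumption~\ref{as:bounded} follows from Assumptions~1--3 there,
together with the uniform bound on \(d_\pm\) imposed at the start
of their Section~IV-A. The local boundedness in their Assumption~1
would not suffice alone; see Section~\ref{sec:example}.
Assumption~\ref{as:matching} is their Assumption~8 with the
Lyapunov equation that defines its matrices \(P_i\).

Three adaptive laws appear in \cite{Vu}: leakage alone in
(9)--(10), replay alone in (11)--(12), and both together in the
proof of the theorem. All are instances of \eqref{eq:law}. All
satisfy Assumption~\ref{as:damping}, because the theorem assumes
rich stacks, \(\mathcal G_{is}\succ0\), and in each case
\(\sigma_{is}+k_{is}>0\). The connectivity, detectability, and
Metzler hypotheses of \cite{Vu} have no further role in the
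stability proof.
\end{remark}

\section{Stability and Enclosure Analysis}

\subsection{Boundedness and Convergence}

Fix a solution \(Z=(\hat z_{is},W_{is})_{i,s}\) of
\eqref{eq:observer}--\eqref{eq:law}. Evaluate the basis vectors
along it, and from now on treat them as given functions
\(\phi_{is}(t)\). Equations \eqref{eq:observer}--\eqref{eq:law}
then form a linear system
\begin{equation}
\dot Z=\mathcal A(t)Z+w(t),
\label{eq:filter}
\end{equation}
whose input \(w\) has the state and weight components
\begin{equation}
\begin{gathered}
K_iy_i+q_{is}+s(B_i^+\delta_{is}+B_i^-\delta_{i,-s}),\\
\Gamma_{is}\bigl[\phi_{is}y_i^\top(H_{i+}-H_{i-})
+k_{is}\mathcal Y_{is}\bigr].
\end{gathered}
\label{eq:input}
\end{equation}

For a point \(X=(\zeta_{is},U_{is})_{i,s}\) of the state space,
write \(\zeta_s:=\operatorname{col}\{\zeta_{1s},\dots,\zeta_{Ns}\}\)
and define
\begin{align*}
\|X\|^2&:=\sum_s\zeta_s^\top\mathcal P\zeta_s
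+\sum_{i,s}\tr(U_{is}^\top\Gamma_{is}^{-1}U_{is}),\\
\mathcal D(X)&:=\frac12\sum_s\zeta_s^\top\mathcal Q\zeta_s
+\sum_{i,s}\tr(U_{is}^\top D_{is}U_{is}).
\end{align*}
Both forms are positive definite and independent of the chosen
solution. Set \(c:=\min_{\|X\|=1}\mathcal D(X)>0\).

\begin{lemma}\label{lem:decay}
Under Assumptions~\ref{as:matching} and \ref{as:damping}, every
solution of \(\dot X=\mathcal A(t)X\) satisfies
\(\|X(t)\|\le e^{-c(t-\tau)}\|X(\tau)\|\) for \(t\ge\tau\).
\end{lemma}

\begin{IEEEproof}
Since \(C_{zi}^\top H_{i\pm}=P_iB_i^\pm\), the unforced equations are
\begin{align*}
\dot\zeta_{is}&=(\mathcal M_D\zeta_s)_i+B_i^+U_{is}^\top\phi_{is}
-B_i^-U_{i,-s}^\top\phi_{i,-s},\\
\Gamma_{is}^{-1}\dot U_{is}&=-\phi_{is}h_{is}-D_{is}U_{is},
\end{align*}
with the row vector
\(h_{is}:=\zeta_{is}^\top P_iB_i^+-\zeta_{i,-s}^\top P_iB_i^-\).
Multiply the first equation by \(\zeta_{is}^\top P_i\) and sum over
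\(i,s\). After replacing \(s\) by \(-s\) in the \(B_i^-\) terms,
the basis vectors contribute \(\sum h_{is}U_{is}^\top\phi_{is}\).
Multiply the second equation by \(U_{is}^\top\), take the trace,
and sum. Here they contribute
\(-\sum h_{is}U_{is}^\top\phi_{is}\). Adding the two sums gives
\begin{equation}
\frac12\frac{d}{dt}\|X\|^2=-\mathcal D(X)\le-c\|X\|^2,
\label{eq:energy}
\end{equation}
so \(e^{2ct}\|X(t)\|^2\) is nonincreasing.
\end{IEEEproof}

Let \(Z^*(t):=(z_i(t),W_{is}^*)_{i,s}\). Up to sign, the components
of \(\tilde Z:=Z-Z^*\) are the transformed estimation errors and
the weight errors.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bounded}--\ref{as:damping} hold.

(a) There is a constant \(b\), independent of \(t_0\ge0\) and of
the initial estimates, such that every solution of
\eqref{eq:observer}--\eqref{eq:law} satisfies
\begin{equation}
\|\tilde Z(t)\|\le e^{-c(t-t_0)}\|\tilde Z(t_0)\|+b,\qquad t\ge t_0.
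\label{eq:uub}
\end{equation}
The transformed estimation errors and the weight errors are thus
uniformly ultimately bounded. So are the physical errors
\(\hat x_{is}-x\) and the widths \(\hat z_{i+}-\hat z_{i-}\) and
\(\hat x_{i+}-\hat x_{i-}\).

(b) If \(\Delta_{is}\equiv0\), \(\mathcal E_{is}=0\), and
\(\sigma_{is}=0\) for all \(i,s\), then \eqref{eq:uub} holds with
\(b=0\). In particular, \(W_{is}(t)\to W_{is}^*\) exponentially,
with no excitation condition on \(\phi_{is}(t)\).
\end{theorem}

\begin{IEEEproof}
(a) By Assumption~\ref{as:bounded} and \eqref{eq:input}, there are
constants \(\beta,\varrho\), the same for all solutions, with
\(\|w(t)\|\le\beta\) and \(\|Z^*(t)\|\le\varrho\). Variation of
constants in \eqref{eq:filter} and Lemma~\ref{lem:decay} give
\[
\|Z(t)\|\le e^{-c(t-t_0)}\|Z(t_0)\|
+\beta\int_{t_0}^te^{-c(t-\tau)}\,d\tau.
\]
The triangle inequality yields \eqref{eq:uub} with
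\(b=\beta/c+2\varrho\). The physical errors and both widths are
fixed linear functions of \(\tilde Z\), because
\(x=(T_i^{-1})^+z_i-(T_i^{-1})^-z_i\).

(b) Substitute \(Z^*\) into the right-hand side of
\eqref{eq:filter}, keeping the same functions \(\phi_{is}(t)\).
Since \(C_{zi}z_i=y_i\) and \(R_{ij}z_j=z_i\), the output
injection, the coupling, and \(\xi_{is}\) all vanish. By
\eqref{eq:plant} and \eqref{eq:residuals}, what remains is
\begin{equation}
\begin{gathered}
\mathcal AZ^*+w=\dot Z^*+v,\\
v:=\bigl(s\Delta_{is},\;
\Gamma_{is}(k_{is}\mathcal E_{is}-\sigma_{is}W_{is}^*)\bigr)_{i,s}.
\end{gathered}
\label{eq:defect}
\end{equation}
By hypothesis \(v=0\). Hence \(Z\) and \(Z^*\) both solve
\eqref{eq:filter}, and Lemma~\ref{lem:decay} applies to their
difference.
\end{IEEEproof}

The proof is valid on any interval on which the solution exists, so
it also excludes finite escape. For continuous basis functions,
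solutions therefore extend to all \(t\ge t_0\).

\begin{remark}[Explicit constants]
The statement of \cite[Theorem~1]{Vu} contains no constants, but
those in its proof can also be recovered. Identity
\eqref{eq:defect} holds in general, so
\(\dot{\tilde Z}=\mathcal A\tilde Z+v\). Put
\(V:=\frac12\|\tilde Z\|^2\),
\(\Delta_s:=\operatorname{col}_i\{\Delta_{is}\}\), and
\(F_{is}:=k_{is}\mathcal E_{is}-\sigma_{is}W_{is}^*\). Using
\eqref{eq:energy} and completing the square against
\(\frac12\mathcal D(\tilde Z)\) gives
\[
\dot V\le-cV+\sum_s\Delta_s^\top\mathcal P\mathcal Q^{-1}\mathcal P\Delta_s
+\frac12\sum_{i,s}\tr(F_{is}^\top D_{is}^{-1}F_{is}).
\]
If \(\mathcal G_{is}\succeq g_{is}I\) with \(g_{is}>0\), the
Cauchy--Schwarz inequality bounds each trace by
\(\sigma_{is}\|W_{is}^*\|_F^2+k_{is}\|\mathcal E_{is}\|_F^2/g_{is}\).
The two sums then total at most the constant \(\Delta_V\) of
\cite{Vu}. Moreover,
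\[
c\ge\min_{i,s}\Bigl\{
\frac{\lambda_{\min}(\mathcal Q)}{2\lambda_{\max}(\mathcal P)},\,
\frac{\sigma_{is}+k_{is}g_{is}}{\lambda_{\max}(\Gamma_{is}^{-1})}\Bigr\},
\]
and the right-hand side is their rate \(c_D\). This gives their
inequality \(\dot V\le-c_DV+\Delta_V\). In case (b),
Theorem~\ref{thm:main} improves the decay rate of \(V\) from
\(c_D\) to at least \(2c_D\).
\end{remark}

\subsection{Interval Preservation}

Enclosure is a separate result, \cite[Theorem~2]{Vu}, and needs an
additional hypothesis on the online models. For completeness we
record the standard positivity argument \cite{Gouze,Efimov,Vu}, for
which no simplification is claimed. Let
\(\epsilon_{is}:=s(\hat z_{is}-z_i)\) and
\(\epsilon_s:=\operatorname{col}_i\{\epsilon_{is}\}\).

\begin{proposition}\label{prop:enclosure}
Let \(\mathcal M_D\) be Metzler and \(d_-\le d\le d_+\). Suppose
that either

(i) \(\epsilon_\pm(0)\ge0\), and \(f_{i-}\le f\le f_{i+}\) for all
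\(i\) and \(t\); or

(ii) \(\epsilon_\pm(0)>0\), and for each \(i\),
\(f_{i-}\le f\le f_{i+}\) at every time at which
\(\epsilon_{i\pm}\ge0\).

\noindent Then \(\epsilon_\pm\ge0\) and
\(\hat x_{i-}\le x\le\hat x_{i+}\) for all \(i\) and \(t\ge0\).
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:plant} and \eqref{eq:observer},
\(\dot\epsilon_s=\mathcal M_D\epsilon_s+\nu_s\), where
\begin{align*}
\nu_{is}=s\bigl[&B_i^+(f_{is}-f)+B_i^-(f-f_{i,-s})\\
&+E_i^+(d_s-d)+E_i^-(d-d_{-s})\bigr].
\end{align*}
Choose \(\mu\) with \(\mathcal M_D+\mu I\ge0\), so that
\(e^{\mathcal M_Dt}\ge e^{-\mu t}I\). If the models are ordered on
\([0,t]\), then \(\nu_s\ge0\) there, and hence
\(\epsilon_s(t)\ge e^{-\mu t}\epsilon_s(0)\). This settles (i). In
case (ii), it rules out a first time at which a component of
\(\epsilon_\pm\) vanishes. Finally,
\(s(\hat x_{is}-x)=(T_i^{-1})^+\epsilon_{is}
+(T_i^{-1})^-\epsilon_{i,-s}\ge0\).
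\end{IEEEproof}

\section{Illustrative Example}
\label{sec:example}

\subsection{Setup}

Take one node and scalar data: \(A=0\), \(B=C=E=T=K=P=1\), and
\(x=f=d=0\). Let \(\phi_s=u(t)\) be bounded,
\(\delta_s=W_s^*=\sigma_s=0\), and \(\Gamma_s=k_s=1\), with the
single stored pair \((\Theta,Y)=(1,0)\). Then \(H_+=1\), \(H_-=0\),
and \(c=1\). In the complex variable
\(\omega_s:=\hat z_s+\mathrm jW_s\), the observer becomes
\[
\dot\omega_s=-(1+\mathrm ju)\omega_s+d_s.
\]

\subsection{Results}

If \(d_\pm=0\), then \(|\omega_s(t)|=e^{-t}|\omega_s(0)|\) for
every \(u\). The basis signal only rotates the state, and the rate
in Theorem~\ref{thm:main}(b) is attained.

If \(u=1\) and \(d_\pm(t)=\pm t\), then
\(\hat z_\pm(t)=\pm t/2+O(1)\). Disturbance bounds that are only
locally bounded therefore do not give bounded errors.

Lastly, let \(d_\pm=0\), \(u=te^{-t}\), and
\(\omega_s(0)=-\mathrm j\). For \(t>0\) one has
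\(\hat z_\pm(t)=-e^{-t}\sin\bigl(\int_0^tu\bigr)<0\). Enclosure
holds only at \(t=0\), where \(f_\pm=f=0\). Strictness thus cannot
be dropped in Proposition~\ref{prop:enclosure}(ii). With non-strict
initial inequalities, \cite[Theorem~2]{Vu} should be read with the
models ordered at all times, which is what its proof uses. This
does not affect Theorem~\ref{thm:main}.

\section{Conclusion}

Under the boundedness, matching, and damping hypotheses of
\cite{Vu}, the distributed adaptive neural interval observer acts
along each solution as an exponentially stable linear filter. Its
input is bounded, which gives uniform ultimate boundedness. Without
residuals or leakage, the true state and ideal weights solve the
same equation, which gives exponential convergence. The proof also
shows that boundedness holds however well or poorly the neural
models approximate \(f\).

\end{document}
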